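\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Sol}{\mathcal S}

\begin{document}

\title{Small noise limit of robust filtering on the half-line -- A short proof of the stability theorem of Chaintron, Mateos Gonz\'alez, Mertz and Moireau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the small noise limit of robust filtering for a signal reflected at the origin of $\R_+$. Chaintron, Mateos Gonz\'alez, Mertz and Moireau \cite{CMMM} showed that the associated viscous Hamilton-Jacobi equations with Neumann condition are well posed, and that their solutions converge to the unique viscosity solution of the first order problem. We give a short proof under their assumptions: a $C^1_b$ drift vanishing at $0$, a $C^1_b$ observation path, a $C^2_b$ observation function, and bounded uniformly continuous initial data. After completing a square, one explicit barrier yields both the convergence and the uniqueness for the limit problem. No derivative estimate or extraction of subsequences is needed, and no comparison theorem for viscosity solutions is quoted. The convergence is uniform in space on bounded time intervals, with rate $\sqrt\eps$ for Lipschitz initial data. Under the same assumptions, we also recover the control interpretation of the limit, which agrees with Mortensen's cost-to-come up to explicit terms.
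\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the estimation of a state which is kept in $\R_+$ by reflection, in the regime where the model noise and the measurement noise are both small. For unconstrained dynamics, James and Baras \cite{JB88} showed that the logarithmic transform of the filtering density then converges to the solution of a Hamilton-Jacobi equation, and they related this solution to the minimum energy estimator of Mortensen \cite{Mor68}. Chaintron, Mateos Gonz\'alez, Mertz and Moireau carried the convergence over to the half-line, where a Neumann condition appears \cite[Theorem 4.2]{CMMM}. Our purpose is to give a simpler proof of their theorem.

The original proof constructs a local viscous solution by a fixed point method. It then establishes three estimates, uniformly in the viscosity: a supremum bound by a singular barrier, a gradient bound by Bernstein's method, and a H\"older bound in time. The Arzel\`a-Ascoli theorem provides a limit, which is identified through the stability and comparison theorems of Barles \cite{Bar93}. Other known methods replace parts of this scheme. The half-relaxed limits of Barles and Perthame \cite{BP88} avoid the last two estimates, but rest on a comparison theorem for semicontinuous solutions. Goffi \cite{Gof25} obtains the rate $\sqrt\eps$ in convex domains by the adjoint method, for Lipschitz data and solutions; classical solvability is a hypothesis there, and the well-posedness of the limit problem is taken from Lions \cite{Lio85}. Chaintron, Mertz, Moireau and Zidani \cite{CMMZ} treat the estimation problem in bounded convex domains, where they obtain a Laplace principle by duality.

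Our argument rests on two observations. First, completing the square reduces the Hamiltonian to $\frac12\lambda^2-U(x,t)$ with $U$ Lipschitz in $x$. The equation in doubled space variables then has an explicit strict supersolution, quadratic in space, which takes care of the boundary and of infinity at once. Second, two nonsmooth functions never have to be compared, so that time need not be doubled. Comparing two viscous solutions shows that they form a Cauchy family. Comparing a viscous solution with an arbitrary viscosity solution shows that the latter is the limit of this family, hence is unique. A single lemma thus replaces the three uniform estimates, the compactness argument and Barles' comparison theorem. The only theorems we quote from the theory of partial differential equations are textbook existence and maximum principle results for linear parabolic equations, used at fixed viscosity.

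The tools are classical, and our contribution is their arrangement and the choice of the barrier. The change of unknown is the gauge transformation of filtering theory, see Bene\v{s} \cite{Ben81}. The even reflection and the Hopf-Cole transform both appear in \cite{CMMM}. Estimating the viscous error by doubling variables goes back to Crandall and Lions \cite{CL84}; for Neumann problems, see \cite{Lio85,PS88,JG08}. The passage to the limit at extremum points is that of \cite{CEL84,Lio85}.

Section~\ref{sec:main} contains the setting and the statements. The stability theorem is proved in Section~\ref{sec:vv}, and the control interpretation is derived in Section~\ref{sec:control}. Uniqueness is first obtained among solutions that are bounded on finite time intervals, as in the proof of \cite{CMMM}. The Appendix shows that no growth condition is needed.

\section{Main results}\label{sec:main}

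We write $\R_+=[0,\infty)$, $Q=\R_+\times\R_+$ and $Q_T=\R_+\times[0,T]$. Subscripts $x,z,t$ denote partial derivatives, and $\|\cdot\|$ is the supremum norm. Throughout the paper, we make the assumptions of \cite[Section 4]{CMMM}:
\begin{equation}\label{eq:A}\tag{A}
f,y\in C^1_b(\R_+),\qquad f(0)=0,\qquad h\in C^2_b(\R_+),\qquad \Sol_0\in\mathrm{BUC}(\R_+).
\end{equation}
Here $f(x)$ is the drift, $h(x)$ the observation function and $y(t)$ the integrated observation.

\subsection{Stability of the Hamilton-Jacobi equation}

For $\eps\ge0$, consider the problem
\begin{equation}\label{eq:S}
\left\{\begin{aligned}
\Sol_t+\Ham^\eps(x,t,\Sol_x)&=\tfrac\eps2\Sol_{xx}, &&x>0,\ t>0,\\
-\Sol_x(0,t)&=-y(t)h'(0), &&t>0,\\
\Sol(x,0)&=\Sol_0(x), &&x\ge0,
\end{aligned}\right.
\end{equation}
where, with $g(x,t):=f(x)-y(t)h'(x)$,
\begin{equation}\label{eq:H}
\Ham^\eps(x,t,\lambda):=\tfrac12\lambda^2+\lambda g-\Big[\tfrac12h^2+y\big(\tfrac\eps2h''+fh'\big)-\tfrac12y^2|h'|^2+\eps g_x\Big].
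\end{equation}
We call a function \emph{classical} if it is continuous up to $t=0$ and has one derivative in time and two in space which are continuous for $t>0$, up to $x=0$. For $\eps>0$, a solution always means a classical one. This is the sense of the word ``smooth'' in \cite{CMMM}: when $f=y=0$, a $C^\infty$ solution would force $h^2$ to be $C^\infty$. For $\eps=0$, a solution means a viscosity solution, with the boundary and initial conditions both relaxed as in \cite{CMMM}.

\begin{definition}\label{def:visc}
Let $\eps=0$. A function $\Sol\in C(Q)$ is a \emph{viscosity subsolution} (respectively \emph{supersolution}) of \eqref{eq:S} if, whenever $\phi$ is $C^1$ and $\Sol-\phi$ has a local maximum (respectively minimum) relative to $Q$ at $(x,t)$, at least one of the numbers
\[
\phi_t+\Ham^0(x,t,\phi_x),\qquad -\phi_x+y(t)h'(0)\ \text{ (only if $x=0$)},\qquad \Sol-\Sol_0\ \text{ (only if $t=0$)}
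\]
is $\le0$ (respectively $\ge0$) at $(x,t)$. It is a \emph{viscosity solution} if it is both.
\end{definition}

As usual, the notion is unchanged if one only uses $C^\infty$ test functions, or strict extrema, or global extrema: add a quadratic term to $\phi$, approximate it in $C^1$, and modify it away from the point.

The following is \cite[Theorem 4.2]{CMMM}, where the convergences are stated as locally uniform and without a rate.

\begin{theorem}[Stability]\label{thm:main}
Assume \eqref{eq:A}. Then:
\begin{description}
\item[$(i)$] for each $\eps>0$, problem \eqref{eq:S} has a unique classical solution $\Sol^\eps$ on $Q$, and it is bounded on every $Q_T$;
\item[$(ii)$] $\Ham^\eps\to\Ham^0$ uniformly as $\eps\to0$;
\item[$(iii)$] $\Sol^\eps$ converges uniformly on every $Q_T$ to a continuous function $\Sol$, and the error on $Q_T$ is $O(\sqrt\eps)$ if $\Sol_0$ is Lipschitz;
\item[$(iv)$] $\Sol$ is the unique viscosity solution on $Q$ of \eqref{eq:S} with $\eps=0$.
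\end{description}
\end{theorem}

\subsection{The limit as a value function}

Set
\[
w_0(x):=\Sol_0(x)-y(0)h(x),\qquad V(x,t):=\tfrac12h(x)^2-\dot y(t)h(x).
\]
To an absolutely continuous path $\gamma:[0,t]\to\R_+$ with $\gamma(t)=x$ and a control $\omega\in L^2(0,t)$, associate the cost
\[
w_0(\gamma(0))+\int_0^t\Big[\tfrac12\omega(s)^2+V(\gamma(s),s)\Big]\dd s.
\]
Let $\mathcal V(x,t)$ be its infimum over the pairs obeying the variational inequality
\begin{equation}\label{eq:VI}
\text{for a.e. } s\in[0,t],\ \forall\zeta\ge0,\qquad \big(f(\gamma(s))+\omega(s)-\dot\gamma(s)\big)\big(\zeta-\gamma(s)\big)\le0.
\end{equation}
Then $\mathcal V+\frac12\int_0^t\dot y^2$ is Mortensen's cost-to-come with initial cost $w_0$. Let $\mathcal W(x,t)$ be the infimum obtained when the inequality sign in \eqref{eq:VI} is reversed. This is the value of the backward control problem of \cite[Section 5.1]{CMMM}, which is written there without drift.

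\begin{theorem}[Identification]\label{thm:id}
Assume \eqref{eq:A}. Then $\Sol-yh=\mathcal W=\mathcal V$ on $Q$.
\end{theorem}

\section{The vanishing viscosity limit through one barrier}\label{sec:vv}

\subsection{Completing the square}

Expanding $g^2$ shows that \eqref{eq:H} can be written
\begin{equation}\label{eq:square}
\Ham^\eps(x,t,\lambda)=\tfrac12(\lambda+g)^2-\tfrac12(f^2+h^2)+\eps\big(\tfrac12yh''-f'\big).
\end{equation}
We therefore add to the unknown a primitive of $g$. Put
\[
F(x):=\int_0^xf,\qquad u:=\Sol+F-yh,\qquad u_0:=w_0+F,\qquad U:=V+\tfrac12f^2.
\]
Then $u_t=\Sol_t-\dot yh$, $u_x=\Sol_x+g$ and $u_{xx}=\Sol_{xx}+f'-yh''$. The terms in $h''$ cancel and, since $f(0)=0$, problem \eqref{eq:S} becomes
\begin{equation}\label{eq:E}\tag{$E_\eps$}
u_t+\tfrac12u_x^2=U+\tfrac\eps2(u_{xx}+f'),\qquad -u_x(0,t)=0,\qquad u(\cdot,0)=u_0.
\end{equation}
The function $F-yh$ is classical and belongs to $C^1(Q)$, so the two problems are equivalent for every $\eps\ge0$. For $(E_0)$, the three numbers in Definition~\ref{def:visc} are $\phi_t+\frac12\phi_x^2-U$, $-\phi_x$ and $u-u_0$.

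By \eqref{eq:A}, $U$ is bounded and continuous, and $L:=\max(\|U_x\|,\|f'\|)$ is finite. Moreover,
\begin{equation}\label{eq:m}
m(k):=\sup_{x,z\ge0}\Big[u_0(x)-u_0(z)-\tfrac k2(x-z)^2\Big]\longrightarrow0\qquad\text{as }k\to\infty.
\end{equation}
Indeed, $u_0$ is uniformly continuous, so each $\eta>0$ has a $C_\eta$ such that $|u_0(x)-u_0(z)|\le\eta+C_\eta|x-z|$, whence $0\le m(k)\le\eta+C_\eta^2/(2k)$. If $\Sol_0$ is Lipschitz, one can take $\eta=0$, and $m(k)=O(1/k)$.

\subsection{Global solution of the viscous equation}

We use the following two facts from Friedman's book.

\begin{lemma}[Linear parabolic equations, Friedman \cite{Fri64}]\label{lem:lin}
Let $\mathscr Lr=r_t-a_2r_{xx}-a_1r_x-a_0r$ on $\R\times[0,T]$, where $a_2>0$ is constant and $a_1,a_0$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$.
\begin{description}
\item[$(a)$] \textup{(Chapter 1, Theorem 12.)} If $r_0$ is continuous and $|r_0|\le Ce^{C|x|}$, there is a classical solution of $\mathscr Lr=0$, $r(\cdot,0)=r_0$, with $|r|\le C'e^{C'x^2}$ for some $C'$.
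\item[$(b)$] \textup{(Chapter 2, Theorem 9.)} If $r$ is classical, $\mathscr Lr\ge0$, $r(\cdot,0)\ge0$ and $r\ge-Ce^{Cx^2}$ for some $C$, then $r\ge0$.
\end{description}
\end{lemma}

\begin{proposition}\label{prop:visc}
For $\eps>0$, problem \eqref{eq:E} has exactly one solution $u^\eps$ such that $u^\eps-F$ is bounded on every $Q_T$.
\end{proposition}

\begin{proof}
Extend $f$ to an odd function, which is $C^1$ because $f(0)=0$, and extend $F,U,V,u_0$ evenly in $x$. The solutions of \eqref{eq:E} are exactly the restrictions of the even classical solutions on $\R$. For any classical $u$, the function $r=e^{-(u+F)/\eps}$ satisfies
\begin{equation}\label{eq:HC}
\mathscr Lr:=r_t-\frac\eps2r_{xx}-fr_x+\frac V\eps r=-\frac r\eps\Big[u_t+\tfrac12u_x^2-U-\tfrac\eps2(u_{xx}+f')\Big].
\end{equation}
The merely continuous function $f'$ does not occur in $\mathscr L$, so Lemma~\ref{lem:lin} applies. Part $(a)$ gives a solution $r^\eps$ of $\mathscr Lr=0$ with initial value $e^{-(u_0+F)/\eps}$. By $(b)$, it is the only one with a bound $Ce^{Cx^2}$; in particular it is even, and it does not depend on $T$.

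Let $B=\|V\|+\eps\|f'\|$ and $u_\pm=F\pm(\|w_0\|+Bt)$. For $u_\pm$, the bracket in \eqref{eq:HC} equals $\pm B-V-\eps f'$. The corresponding functions $r_\pm$ thus satisfy $\mathscr Lr_+\le0\le\mathscr Lr_-$, and $(b)$ gives $0<r_+\le r^\eps\le r_-$. Hence $u^\eps:=-\eps\log r^\eps-F$ solves \eqref{eq:E} and lies between $u_-$ and $u_+$. Finally, any solution with $u-F$ bounded on $Q_T$ has $r\le Ce^{C|x|}$ for $t\le T$, so that $r=r^\eps$.
\end{proof}

\subsection{Comparison between two viscosities}

We first check, in the standard way (see \cite{Bar93}), that the relaxed initial condition is the ordinary one.

\begin{lemma}[Initial values]\label{lem:init}
Every viscosity solution $u$ of $(E_0)$ satisfies $u(\cdot,0)=u_0$.
\end{lemma}

\begin{proof}
Otherwise, by continuity, there are $\sigma=\pm1$ and a compact interval $I\subset(0,\infty)$, centred at some $x_0$, on which $\sigma(u(\cdot,0)-u_0)>0$. Let $\phi=n(x-x_0)^2+n^3t$. For large $n$, the maximum of $\sigma u-\phi$ over $I\times[0,1]$ is attained close to $(x_0,0)$, so it is a local maximum in $Q$. Testing with $\sigma\phi$, only the first alternative of Definition~\ref{def:visc} is available. It gives $n^3\le\frac12\phi_x^2+\|U\|=O(n^2)$, which is absurd.
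\end{proof}

The next lemma is the core of the proof. Call a function on $Q$ \emph{subquadratic} if it is $o(x^2)$ as $x\to\infty$, uniformly for $t$ in bounded intervals. Since $F$ is Lipschitz, this holds for $u$ as soon as $u-F$ is bounded on every $Q_T$.

\begin{lemma}[Comparison]\label{lem:key}
Let $\eps,\delta\ge0$ with $\eps+\delta>0$, and let $u$ and $v$ be subquadratic solutions of $(E_\eps)$ and $(E_\delta)$ respectively. For all $T,k>0$,
\[
\sup_{Q_T}|u-v|\le m(k)+cT,\qquad\text{where }\ c:=\frac{L^2}k+(\eps+\delta)\big((1+T)k+L\big).
\]
\end{lemma}

\begin{proof}
By symmetry, it is enough to bound $u-v$ from above.

\medskip\noindent\textbf{The barrier.}
Take $0<\beta\le k$ with $8\beta k(1+T)^4\le1$. For $x,z\ge0$ and $0\le t<T$, set
\[
\Psi(x,z,t):=\frac{1+t}2\big(ka^2+\beta b^2\big)+ct+\frac\beta{T-t},\qquad a:=x-z,\quad b:=x+z-1.
\]
Then $\Psi_x=(1+t)(\beta b+ka)$ and $\Psi_z=(1+t)(\beta b-ka)$. At $x=0$ we have $\beta b+ka=-\beta-(k-\beta)z$, and $\Psi$ is symmetric in $(x,z)$. Hence
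\begin{equation}\label{eq:bdry}
\Psi_x<0\ \text{ when }x=0,\qquad \Psi_z<0\ \text{ when }z=0.
\end{equation}
By the choice of $\beta$, we have $\frac\beta2b^2+2(1+t)^2k\beta ab\ge-2\beta k^2(1+t)^4a^2\ge-\frac k4a^2$, and so
\[
\Psi_t+\tfrac12(\Psi_x^2-\Psi_z^2)>c+\tfrac k2a^2+\tfrac\beta2b^2+2(1+t)^2k\beta ab\ge c+\tfrac k4a^2\ge c-\frac{L^2}k+L|a|.
\]
Since $\Psi_{xx}=\Psi_{zz}\le2(1+T)k$, the definition of $c$ gives
\begin{equation}\label{eq:super}
\Psi_t+\tfrac12(\Psi_x^2-\Psi_z^2)>L|x-z|+\tfrac\eps2(\Psi_{xx}+L)+\tfrac\delta2(\Psi_{zz}+L).
\end{equation}

\medskip\noindent\textbf{The maximum point.}
The function $\Phi:=u(x,t)-v(z,t)-\Psi(x,z,t)$ tends to $-\infty$ as $x+z\to\infty$ or $t\to T$. It therefore attains its maximum at some $(\bar x,\bar z,\bar t)$, and derivatives are now evaluated at this point. Suppose that $\bar t>0$. Define two numbers $\tau,\tau'$ by
\[
\tau-\tau'=\Psi_t,\qquad \tau=u_t\ \text{ if }\eps>0,\qquad \tau'=v_t\ \text{ if }\delta>0.
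\]
This determines them because $\eps+\delta>0$. If $\eps$ and $\delta$ are both positive, the three conditions are compatible because $\Phi_t=0$. We claim that
\begin{equation}\label{eq:two}
\tau+\tfrac12\Psi_x^2\le U(\bar x,\bar t)+\tfrac\eps2(\Psi_{xx}+L),\qquad
\tau'+\tfrac12\Psi_z^2\ge U(\bar z,\bar t)-\tfrac\delta2(\Psi_{zz}+L).
\end{equation}
\begin{itemize}
\item If $\eps>0$, then $\bar x>0$, because at $x=0$ the Neumann condition and \eqref{eq:bdry} give $\Phi_x=-\Psi_x>0$. Thus $u_x=\Psi_x$ and $u_{xx}\le\Psi_{xx}$, and the equation yields the first inequality.
\item If $\eps=0$, then $v$ is classical. Hence $\phi(x,t):=v(\bar z,t)+\Psi(x,\bar z,t)$ is $C^1$ near $(\bar x,\bar t)$, where $u-\phi$ is maximal and $\phi_t=\tau$. The boundary alternative is excluded by \eqref{eq:bdry}, so the subsolution property yields the first inequality.
\end{itemize}
The second inequality is obtained in the same way. If $\delta>0$, then $\bar z>0$, $v_z=-\Psi_z$ and $v_{zz}\ge-\Psi_{zz}$. If $\delta=0$, test $v$ from below with $u(\bar x,t)-\Psi(\bar x,z,t)$.

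Since $U$ is $L$-Lipschitz in space, the difference of the two inequalities in \eqref{eq:two} contradicts \eqref{eq:super}. Therefore $\bar t=0$. At that time $u=v=u_0$, by Lemma~\ref{lem:init} in the case of zero viscosity, so $\Phi\le m(k)$ everywhere. Taking $z=x$ and letting $\beta\to0$ gives $u-v\le m(k)+ct$ for $t<T$, and then for $t=T$ by continuity.
\end{proof}

\subsection{Passage to the limit -- Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of $(i)$ and $(ii)$.}
Proposition~\ref{prop:visc} provides $\Sol^\eps=u^\eps-F+yh$, and its uniqueness among solutions bounded on every $Q_T$. Lemma~\ref{lem:widder} in the Appendix rules out any other solution. Point $(ii)$ is read off \eqref{eq:square}.

\paragraph{Proof of $(iii)$.}
For $\eps+\delta\le1$, Lemma~\ref{lem:key} with $k=(\eps+\delta)^{-1/2}$ gives
\begin{equation}\label{eq:cauchy}
\sup_{Q_T}|u^\eps-u^\delta|\le m\big((\eps+\delta)^{-1/2}\big)+T(L^2+L+1+T)\sqrt{\eps+\delta}.
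\end{equation}
By \eqref{eq:m}, the family $(u^\eps)$ is Cauchy as $\eps\to0$, uniformly on every $Q_T$. Its limit $u$ is continuous and equals $u_0$ at $t=0$. We set $\Sol:=u-F+yh$, so that $\Sol^\eps-\Sol=u^\eps-u$. Letting $\delta\to0$ in \eqref{eq:cauchy} gives the rate for Lipschitz $\Sol_0$.

\paragraph{Proof of $(iv)$.}
Since $u(\cdot,0)=u_0$, there is nothing to check at $t=0$. Let $\phi$ be smooth, and let $u-\phi$ have a strict local maximum at $(x,t)$ with $t>0$. If $x=0$, we may assume that $\phi_x(0,t)<0$, as the boundary alternative holds otherwise. The functions $u^\eps-\phi$ have local maxima at points $(x_\eps,t_\eps)\to(x,t)$. For small $\eps$ we have $x_\eps>0$: this is clear if $x>0$, and it follows from $(u^\eps-\phi)_x(0,t_\eps)>0$ if $x=0$. Hence
\[
\phi_t+\tfrac12\phi_x^2\le U+\tfrac\eps2(\phi_{xx}+f')\qquad\text{at }(x_\eps,t_\eps),
\]
and letting $\eps\to0$ shows that $u$ is a subsolution. Reversing the inequalities shows that it is a supersolution.

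If $v$ is any subquadratic viscosity solution of $(E_0)$, then Lemma~\ref{lem:key} with $\delta=0$ and $k=\eps^{-1/2}$ gives $u^\eps\to v$, so $v=u$. This covers the solutions of \eqref{eq:S} which are bounded on every $Q_T$. By Lemma~\ref{lem:growth} in the Appendix, it covers all viscosity solutions. \qed

\section{Control interpretation of the limit}\label{sec:control}

\subsection{Reduction to an action functional}

Whichever sign is chosen in \eqref{eq:VI}, it forces $\omega=\dot\gamma-f(\gamma)$ a.e.\ on $\{\gamma>0\}$. On $\{\gamma=0\}$, we have $\dot\gamma=f(\gamma)=0$ a.e. Thus $|\omega|\ge|\dot\gamma-f(\gamma)|$ a.e., and $\gamma\in H^1(0,t)$. Conversely, for any nonnegative $\gamma\in H^1(0,t)$, the control $\omega=\dot\gamma-f(\gamma)$ is admissible for both signs. This reduction is the one of \cite[Remark 2.1]{CMMZ}. Since
\[
\tfrac12\big(\dot\gamma-f(\gamma)\big)^2=\tfrac12\dot\gamma^2+\tfrac12f(\gamma)^2-\frac{\mathrm d}{\mathrm ds}F(\gamma),
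\]
we obtain $\mathcal V=\mathcal W=A-F$, where
\begin{equation}\label{eq:action}
A(x,t):=\inf\Big\{u_0(\gamma(0))+\int_0^t\big[\tfrac12\dot\gamma^2+U(\gamma,s)\big]\dd s\ :\ \gamma\in H^1(0,t),\ \gamma\ge0,\ \gamma(t)=x\Big\},
\end{equation}
and $A(\cdot,0)=u_0$.

\begin{lemma}\label{lem:cont}
The function $A$ is continuous on $Q$, and the infimum in \eqref{eq:action} is attained.
\end{lemma}

\begin{proof}
The competitors are the paths $\gamma(s)=|x+\sqrt t\,\xi(s/t)|$ with $\xi\in H^1(0,1)$ and $\xi(1)=0$. So $A(x,t)=\inf_\xi J(x,t,\xi)$, including at $t=0$, where
\[
J(x,t,\xi):=u_0\big(|x+\sqrt t\,\xi(0)|\big)+\int_0^1\Big[\tfrac12\dot\xi(\theta)^2+t\,U\big(|x+\sqrt t\,\xi(\theta)|,t\theta\big)\Big]\dd\theta.
\]
On $Q_T$ we have $J(x,t,\xi)-J(x,t,0)\ge\frac12\|\dot\xi\|_{L^2}^2-C_T(1+\|\dot\xi\|_{L^2})$, so $\xi$ may be restricted to a fixed closed ball of $H^1$. On this weakly compact ball, $J$ is weakly lower semicontinuous in $\xi$, and it is continuous in $(x,t)$ uniformly in $\xi$. Both assertions follow.
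\end{proof}

\subsection{Dynamic programming -- Proof of Theorem~\ref{thm:id}}

By Theorem~\ref{thm:main}$(iv)$, it remains to check that $A$ solves $(E_0)$, which is the usual dynamic programming argument. Concatenating paths gives
\begin{equation}\label{eq:dpp}
A(x,t)-A(\gamma(s),s)\le\int_s^t\big[\tfrac12\dot\gamma^2+U(\gamma,\theta)\big]\dd\theta
\end{equation}
for every nonnegative $\gamma\in H^1(s,t)$ with $\gamma(t)=x$. Equality holds along a minimiser of \eqref{eq:action}, since its restriction to $[0,s]$ competes for $A(\gamma(s),s)$. Let $\phi$ be $C^1$ and $t>0$.

\paragraph{Subsolution.}
Suppose that $A-\phi$ has a local maximum at $(x,t)$, and put $p=\phi_x(x,t)$. If $x=0$ and $p\ge0$, the boundary alternative holds. Otherwise, $\gamma(s)=x-p(t-s)$ is nonnegative for $s<t$ close to $t$, and \eqref{eq:dpp} remains true with $\phi$ in place of $A$. Dividing by $t-s$ and letting $s\to t$ gives $\phi_t+p^2\le\frac12p^2+U$, as required.

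\paragraph{Supersolution.}
Suppose that $A-\phi$ has a local minimum at $(x,t)$, and let $\gamma$ be a minimiser. For $s$ close to $t$, integrating along $\gamma$,
\[
\int_s^t\big[\tfrac12\dot\gamma^2+U\big]\le\phi(x,t)-\phi(\gamma(s),s)=\int_s^t\big[\phi_t+\phi_x\dot\gamma\big]\le\int_s^t\big[\phi_t+\tfrac12\phi_x^2+\tfrac12\dot\gamma^2\big].
\]
The terms in $\dot\gamma^2$ cancel. Dividing by $t-s$ and letting $s\to t$ gives $\phi_t+\frac12\phi_x^2\ge U$ at $(x,t)$.

Thus $A=\Sol+F-yh$, which proves the theorem. \qed

\begin{remark}
In \cite[Section 5.2]{CMMM}, it is suggested that $\mathcal V$ differs from the small noise limit, already for $f=0$. Theorem~\ref{thm:id} shows that this does not happen under \eqref{eq:A}. This is consistent with the later results of \cite[Theorems 2.5 and 2.8]{CMMZ} in bounded convex domains. We make no claim about the case $f(0)\ne0$.
\end{remark}

\section{Appendix: uniqueness without growth conditions}

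The two lemmas below serve only to extend uniqueness beyond the bounded solutions treated in \cite{CMMM}. The first is a variant of Widder's argument for positive solutions of the heat equation \cite{Wid44}. The second uses the classical fact that subsolutions are dominated by the action; see Fathi \cite{Fat} for uniqueness without growth conditions on manifolds without boundary.

\begin{lemma}\label{lem:widder}
For $\eps>0$, every classical solution $u$ of \eqref{eq:E} on $Q$ equals $u^\eps$.
\end{lemma}

\begin{proof}
Extend $u$ evenly. As $r=e^{-(u+F)/\eps}$ is positive, Lemma~\ref{lem:lin}$(b)$ applies to $r-r^\eps$ and gives $u\le u^\eps$. So $q:=e^{-u/\eps}-e^{-u^\eps/\eps}$ is nonnegative, vanishes at $t=0$, and solves
\[
q_t-\tfrac\eps2q_{xx}=-\big(U/\eps+f'/2\big)q.
\]
With $K=\|U/\eps+f'/2\|$, the function $e^{Kt}q$ is a supersolution of the heat equation, and $e^{-Kt}q$ is a subsolution. Let $G_t(z)=(2\pi\eps t)^{-1/2}e^{-z^2/(2\eps t)}$ and $s\le T$. By Lemma~\ref{lem:lin}$(b)$, for $t>s$ we have $e^{K(t-s)}q(\cdot,t)\ge G_{t-s}*(\chi q(\cdot,s))$ for any continuous compactly supported $0\le\chi\le1$. Letting $\chi\uparrow1$,
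\[
\int_\R G_{T+1-s}(z)\,q(z,s)\dd z\le e^{K(T+1)}q(0,T+1).
\]
Since $1\le T+1-s\le T+1$, it follows that $D(x,t):=e^{-Kt}\int_x^{x+1}q(z,t)\dd z$ is at most $Ce^{Cx^2}$ for $t\le T$. Now $D$ is a subsolution of the heat equation and vanishes at $t=0$. Lemma~\ref{lem:lin}$(b)$ gives $D\le0$, hence $q=0$.
\end{proof}

\begin{lemma}\label{lem:growth}
Every viscosity solution $u$ of $(E_0)$ on $Q$ is subquadratic.
\end{lemma}

\begin{proof}
We first show that, for $x,z>0$ and $0\le s<t$,
\begin{equation}\label{eq:dom}
u(x,t)\le u(z,s)+\frac{(x-z)^2}{2(t-s)}+\|U\|(t-s).
\end{equation}
Let $\gamma$ be the affine path from $(z,s)$ to $(x,t)$, and let $p$ be its slope. For $n,\beta>0$, the function
\[
\phi(\xi,\theta):=\big(\tfrac12p^2+\|U\|\big)\theta+n\big(\xi-\gamma(\theta)\big)^2+\frac\beta{t-\theta}
\]
satisfies $\phi_\theta+\frac12\phi_\xi^2>\|U\|+\frac12(\phi_\xi-p)^2\ge U$. Hence $u-\phi$ has no local maximum with $\xi>0$ and $s<\theta<t$. Let $I\subset(0,\infty)$ be a compact interval containing $x$ and $z$ in its interior. As $n\to\infty$, the maximum points of $u-\phi$ over $I\times[s,t)$ approach the graph of $\gamma$, so for large $n$ they lie on $\theta=s$, and they tend to $(z,s)$. Comparing with the value at $(\gamma(\theta),\theta)$ and letting $n\to\infty$, $\beta\to0$ and $\theta\to t$, in this order, gives \eqref{eq:dom}.

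With $z=x$ and $s=0$, inequality \eqref{eq:dom} and Lemma~\ref{lem:init} give $u(x,t)\le u_0(x)+\|U\|t$, which grows at most linearly in $x$. With $(x,t)=(1,N)$ and $s\le T<N$, it gives
\[
u(z,s)\ge u(1,N)-N\|U\|-\frac{(z-1)^2}{2(N-T)}.
\]
Since $N$ can be arbitrarily large, $u$ is subquadratic.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar93} G.~Barles. Fully non-linear Neumann type boundary conditions for second-order elliptic and parabolic equations. \emph{J. Differential Equations}, 106:90--106, 1993.

\bibitem{BP88} G.~Barles and B.~Perthame. Exit time problems in optimal control and vanishing viscosity method. \emph{SIAM J. Control Optim.}, 26:1133--1148, 1988.

\bibitem{Ben81} V.~E. Bene\v{s}. Exact finite-dimensional filters for certain diffusions with nonlinear drift. \emph{Stochastics}, 5:65--92, 1981.

\bibitem{CMMM} L.-P. Chaintron, \'A.~Mateos Gonz\'alez, L.~Mertz and P.~Moireau. Mortensen observer for a class of variational inequalities -- Lost equivalence with stochastic filtering approaches. arXiv:2205.02503, 2022.

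\bibitem{CMMZ} L.-P. Chaintron, L.~Mertz, P.~Moireau and H.~Zidani. Constrained non-linear estimation and links with stochastic filtering. arXiv:2502.01200, 2025.

\bibitem{CEL84} M.~G. Crandall, L.~C. Evans and P.-L. Lions. Some properties of viscosity solutions of Hamilton-Jacobi equations. \emph{Trans. Amer. Math. Soc.}, 282:487--502, 1984.

\bibitem{CL84} M.~G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton-Jacobi equations. \emph{Math. Comp.}, 43:1--19, 1984.

\bibitem{Fat} A.~Fathi. Viscosity solutions of the Hamilton-Jacobi equation on a noncompact manifold. In \emph{MSRI Publications}, volume 72, Cambridge University Press.

\bibitem{Fri64} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{Gof25} A.~Goffi. Rate of convergence of the vanishing viscosity method for Hamilton-Jacobi equations with Neumann boundary conditions. arXiv:2509.01973, 2025.

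\bibitem{JG08} E.~R. Jakobsen and C.~A. Georgelin. Continuous dependence results for non-linear Neumann type boundary value problems. arXiv:0807.1633, 2008.

\bibitem{JB88} M.~R. James and J.~S. Baras. Nonlinear filtering and large deviations: a PDE-control theoretic approach. \emph{Stochastics}, 23:391--412, 1988.

\bibitem{Lio85} P.-L. Lions. Neumann type boundary conditions for Hamilton-Jacobi equations. \emph{Duke Math. J.}, 52:793--820, 1985.

\bibitem{Mor68} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.

\bibitem{PS88} B.~Perthame and R.~Sanders. The Neumann problem for nonlinear second order singular perturbation problems. \emph{SIAM J. Math. Anal.}, 19:295--311, 1988.

\bibitem{Wid44} D.~V. Widder. Positive temperatures on an infinite rod. \emph{Trans. Amer. Math. Soc.}, 55:85--95, 1944.

\end{thebibliography}

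\end{document}
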